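# Lossless Private Synthetic Data from Gaussian Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a Gaussian process to a kernel estimator makes it differentially private. We show that such noisy functions can be turned into a synthetic sample, as large as the real one, which asymptotically no test can distinguish from a real sample. This holds for every continuous kernel on a compact metric space, uniformly over distributions whose log density lies in a ball of the reproducing kernel Hilbert space. A suitable covariance for the noise lets the sample be drawn in polynomial time, whatever the dimension of the data. For kernels with bounded eigenfunctions we also find, up to constants, the smallest Hellinger distance between real and synthetic samples that Gaussian differential privacy allows. Gaussian process noise attains it.

## 1 Introduction

Suppose a curator holds $n$ independent records and wishes to publish a private database in their place. Hall, Rinaldo and Wasserman [13] showed that a function in a reproducing kernel Hilbert space (RKHS) can be released privately by adding a Gaussian process. They proposed sampling a database from a density estimate released in this way, for use in whatever analyses would have been run on the original. They also asked how much noise privacy requires.

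We study the strongest form of that proposal. The curator must output $n$ records whose joint law is close in total variation to the law of the real sample. Every test, confidence set and estimator then behaves almost as it would on real data, with no correction for privacy. We call a sequence of mechanisms *lossless* if this distance tends to zero. Independent sampling from an estimated density is not lossless even in parametric models, because it adds a second sampling error [2].

Our model consists of the densities proportional to $e^g$ with respect to a known measure, where $g$ ranges over an RKHS ball. We prove three results.

1. For every continuous kernel on a compact metric space and every fixed $\alpha,\beta>0$, there is a lossless $(\alpha,\beta)$-differentially private mechanism (Corollary 3.5). It accesses the data only through two Gaussian process releases. The records may themselves be functions.
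2. The mechanism can be run in polynomial time, given a sampler for the reference measure and the eigenfunctions of the kernel (Theorem 6.2). The exponent does not depend on the kernel or the sample space.
3. Under a boundedness condition on the eigenfunctions, one formula in the eigenvalues gives the order of the best Hellinger distance under Gaussian differential privacy, over the range of privacy levels in Corollary 4.3. The polynomial time mechanism is lossless whenever any mechanism is.

The method is to draw a whole database from its conditional law given the released function, using a pilot estimate in place of the unknown density. An error in the pilot has exactly the effect of a translation of the released function. We show, with constants free of the dimension, that sampling variability hides this translation. For computation we replace the noise covariance $Q$ by $-\log(1-Q)$. This barely changes the sensitivity, and it makes the Gibbs sampler mix rapidly.

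Most work on private synthetic data controls a chosen distance between distributions or a chosen class of queries. See, for example, [23], [3] and [7]. The published guarantees on the joint law that we know of concern finite dimensional models. The closest is due to Awan and Cai [2], who show that sampling conditionally on an efficient estimator is lossless in regular models of fixed dimension. Conditioning on a noisy statistic also appears in [4]. Private sampling from finite alphabets and Gaussian families is studied in [21], [6] and [24]. Markov chains that impute a database from a private release are used for Bayesian inference in [14].

*Outline.* Section 2 gives the definitions. Section 3 constructs the mechanism and Section 4 proves the lower bound. Section 5 contains examples and Section 6 the algorithm. Two proofs are in the appendix.

## 2 Differential Privacy and Synthetic Samples

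A database is an element of $\mathcal X^n$, where $n\ge2$. Two databases are adjacent if they differ in one entry. A mechanism $\mathcal M$ is $(\alpha,\beta)$-differentially private, or $(\alpha,\beta)$-DP, if
$$P(\mathcal M(D)\in E)\le e^\alpha P(\mathcal M(D')\in E)+\beta$$
for all adjacent $D,D'$ and all events $E$.

It is convenient to use a single parameter $\varepsilon\in(0,1]$. A mechanism is $\varepsilon$-Gaussian differentially private, or $\varepsilon$-GDP [8], if each adjacent pair of output laws is obtained from $N(0,1)$ and $N(\varepsilon,1)$ by a common randomization. This property is preserved by post-processing and implies $(0,\varepsilon)$-DP. By the Gaussian calibration in [13], it also implies $(\alpha,\beta)$-DP when $\alpha\le1$ and
$$\varepsilon=\alpha\big/\sqrt{2\log(2/\beta)}.\tag{1}$$

We write $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ for the Hellinger distance. It satisfies $H^2/2\le \mathrm{TV}\le H$ and does not increase under randomization, and $H^2$ is subadditive over products. If a smooth path $(P_t)_{0\le t\le1}$ has Fisher information at most $I$, then $H(P_0,P_1)\le\sqrt I/2$.

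**Definition 2.1.** For a model $\{P_\theta:\theta\in\Theta\}$ and a mechanism $\mathcal M$ with output in $\mathcal X^n$, let
$$\delta(\mathcal M)=\sup_{\theta\in\Theta}H(\mathcal MP_\theta^n,\;P_\theta^n),$$
where $\mathcal MP_\theta^n$ is the law of the output when the input has law $P_\theta^n$.

For any procedure with loss in $[0,1]$, using the synthetic sample changes the risk by at most $\delta(\mathcal M)$. Privacy is required for all databases, whether or not they come from the model.

### 2.1 Log Densities in a Reproducing Kernel Hilbert Space

Let $\mu$ be a known probability measure on $\mathcal X$, and let $K$ be a bounded measurable kernel with separable RKHS $\mathcal H$. We consider the $\mu$-densities proportional to $e^g$ with $\|g\|_{\mathcal H}\le1$. This is a kernel exponential family [22]. Other radii are obtained by scaling $K$.

Put $K_x=K(x,\cdot)$ and $\bar K=\int K_x\,d\mu(x)$. Let $a_1^2\ge a_2^2\ge\cdots$ be the positive eigenvalues of the covariance operator of $K_X$ for $X\sim\mu$, with orthonormal eigenvectors $u_j\in\mathcal H$. We assume there is at least one. If there are finitely many, the later $a_j$ are zero and all sums stop at the rank. The functions $e_j(x)=\langle u_j,K_x-\bar K\rangle/a_j$ have mean zero and are orthonormal in $L^2(\mu)$, and
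$$\sum_ja_j^2e_j(x)^2\le B^2:=4\sup_yK(y,y).$$
The model is therefore
$$dP_\theta\propto e^{g_\theta}d\mu,\qquad g_\theta=\sum_j\theta_je_j,\qquad \Theta=\Big\{\theta:\sum_j\theta_j^2/a_j^2\le1\Big\}.$$
Since $|g_\theta|\le B$, every density lies between $1/\kappa$ and $\kappa:=e^{2B}$. Hence, for every $m$,
$$\kappa^{-1}I\preceq \operatorname{Cov}_\theta(e_1,\dots,e_m)\preceq\kappa I,\qquad H(P_\theta^n,P_{\theta'}^n)\le\sqrt{\kappa n}\,|\theta-\theta'|.\tag{2}$$
Here $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $B$.

Define
$$r^2=\max_j\min(a_j^2,\,j/n),\qquad b_j=\min(a_j,r),\qquad k=\#\{j:a_j>r\}.$$
The number $r$ is the accuracy to which $\theta$ will be estimated. If $j_0$ attains the maximum, then
$$k\le nr^2\le j_0,\qquad b_1=\dots=b_{j_0}=r.\tag{3}$$
Our bounds are stated in terms of
$$\Lambda=\min_{0\le m\le n}\Big\{\frac{S_m}{\varepsilon^2\sqrt n}+\sqrt n\,a_{m+1}\Big\},\qquad S_m=\sup_x\sum_{j\le m}b_je_j(x)^2,\tag{4}$$
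and
$$\omega^2=\sup_x\sum_jb_j^2e_j(x)^2 .$$

## 3 Synthetic Samples from a Released Function

### 3.1 Resampling Given the Released Function

Let $\Phi:\mathcal X\to\ell^2$ be measurable with $|\Phi(x)|\le\varepsilon/2$, and put $R(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Let $Z$ be a sequence of independent standard normals, and release
$$Y=\sum_{i=1}^n\Phi(X_i)+Z.\tag{5}$$
Changing one record moves the mean by at most $\varepsilon$, so this is $\varepsilon$-GDP. For $d\in\ell^2$ the series $\langle d,Y\rangle$ converges almost surely. Writing $Y(x)=\langle\Phi(x),Y\rangle$, we have
$$Y(x)=\sum_iR(X_i,x)+G(x),$$
where $G$ is a centered Gaussian process with covariance $R$. This is the mechanism of [13].

By the Cameron–Martin formula, the conditional law of the database given $Y=y$, under $P_\theta^n$, is
$$\pi_{\theta,y}(dx)\propto\exp\Big\{\sum_i\big(g_\theta(x_i)+y(x_i)\big)-\frac12\sum_{i,l}R(x_i,x_l)\Big\}\,\mu^n(dx).\tag{6}$$

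**Proposition 3.1.** *Let the data have law $P_\theta^n$, and suppose $g_\theta-g_{\theta_0}=\langle h,\Phi(\cdot)\rangle$ for some $h\in\ell^2$. Then the law of a draw from $\pi_{\theta_0,Y}$ is within Hellinger distance $H(Y,Y-h)$ of $P_\theta^n$.*

*Proof.* The law (6) depends on $(\theta,y)$ only through the function $g_\theta+y(\cdot)$. Hence $\pi_{\theta_0,Y}=\pi_{\theta,Y-h}$. A draw from $\pi_{\theta,Y}$ has law exactly $P_\theta^n$. Apply the randomization $y\mapsto\pi_{\theta,y}$ to both $Y$ and $Y-h$. ∎

### 3.2 Translating a Noisy Sum

Define the seminorm
$$J(h)=\big\|\mathbb E[\langle h,Z\rangle\mid Y]\big\|_2\le|h|.$$
Differentiating the Cameron–Martin density shows that the score of the path $Y+th$ is $\mathbb E[\langle h,Z\rangle\mid Y+th]$. Its norm does not depend on $t$, so
$$H(Y,Y-h)\le J(h)/2.\tag{7}$$
The bound $J(h)\le|h|$ uses only the added noise. The next lemma also uses the randomness of the data.

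**Lemma 3.2.** *Let the $X_i$ in (5) be independent with any common law $P$. Let $w\in L^2(P)$ have mean zero, and put $h=\int w\Phi\,dP$ and $\tau=\sup_x\int R(x,y)^2dP(y)$. Then, with an absolute constant $C$,*

(a) $J(h)\le\|w\|_2\,(2n^{-1/2}+4\sqrt\tau)$;

(b) $J(h)^2\le C\|w\|_2^2\,(n^{-1}+e^{-39/\varepsilon^2})$.

*Proof.* We prove (a) here and (b) in the appendix. Put $L(d)=\exp(\langle d,Z\rangle-|d|^2/2)$ and $d_{x,i}=\Phi(x)-\Phi(X_i)$. For bounded $F$,
$$\mathbb E[w(X_i)F(Y)]=\int w(x)\,\mathbb EF(Y+d_{x,i})\,dP(x)=\mathbb E\Big[F(Y)\int w(x)L(d_{x,i})\,dP(x)\Big].$$
Let
$$V_i=\int w(x)\{L(d_{x,i})-1-\langle d_{x,i},Z\rangle\}\,dP(x).$$
As $w$ has mean zero, $\int w(x)L(d_{x,i})\,dP(x)=\langle h,Z\rangle+V_i$. Averaging over $i$ gives
$$\mathbb E[\langle h,Z\rangle\mid Y]=\mathbb E\Big[\frac1n\sum_i\big(w(X_i)-V_i\big)\,\Big|\,Y\Big].$$
The average of the $w(X_i)$ has norm $\|w\|_2/\sqrt n$.

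For $|d|,|d'|\le1$ and $t=\langle d,d'\rangle$,
$$\mathbb E\{L(d)-1-\langle d,Z\rangle\}\{L(d')-1-\langle d',Z\rangle\}=e^t-1-t\in[0,t^2].$$
Thus $\mathbb EV_i^2\le\|w\|_2^2$. For $i\ne l$,
$$\langle d_{x,i},d_{y,l}\rangle=R(x,y)-R(x,X_l)-R(X_i,y)+R(X_i,X_l).$$
With either $x$ or $y$ fixed and the other variables integrated out, this has mean square at most $16\tau$. The inequality $|w(x)w(y)|\le(w(x)^2+w(y)^2)/2$ then gives $\mathbb EV_iV_l\le16\tau\|w\|_2^2$. So the average of the $V_i$ has norm at most $\|w\|_2(n^{-1/2}+4\sqrt\tau)$. ∎

### 3.3 Choice of the Covariance

Let $m$ attain the minimum in (4). Our bounds are trivial if $\Lambda\ge1$. If $m=0$, an independent sample from $\mu$ has $\delta\le C\Lambda$ by (2). So assume $\Lambda<1$ and $m\ge1$. Then $m\ge k$, since otherwise $\sqrt n\,a_{m+1}>\sqrt n\,r\ge1$ by (3). Set
$$q_j=\frac{\varepsilon^2b_j}{8S_m},\qquad \phi(x)=\big(\sqrt{q_j}\,e_j(x)\big)_{j\le m},\qquad Q(x,y)=\langle\phi(x),\phi(y)\rangle,$$
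so that $|Q|\le\varepsilon^2/8$. We use two covariances:
$$R=Q,\quad \Phi=\phi;\qquad\qquad R=-\log(1-Q),\quad\Phi=\Big(\phi,\frac{\phi^{\otimes2}}{\sqrt2},\frac{\phi^{\otimes3}}{\sqrt3},\dots\Big).$$
In both cases $|\Phi|\le\varepsilon/2$, $|R|\le2|Q|$ and $|R-Q|\le Q^2$. Put
$$\Lambda'=\begin{cases}\Lambda&\text{if }R=Q\text{ and }\log n\le39/\varepsilon^2,\\ \Lambda+\omega&\text{otherwise.}\end{cases}$$

**Proposition 3.3.** *Let $\theta,\theta_0\in\Theta$ vanish beyond coordinate $m$. Let $Y$ be the release (5) from $n'\ge n/3$ independent records with law $P_\theta$. Then $g_\theta-g_{\theta_0}=\langle h,\Phi(\cdot)\rangle$ for some $h$ with*
$$H(Y,Y-h)^2\le C\Lambda'^2\sum_{j\le m}(\theta_j-\theta_{0j})^2/b_j^2.$$

*Proof.* Denote the sum by $\Delta^2$. Let $h$ have coordinates $(\theta_j-\theta_{0j})/\sqrt{q_j}$ for $j\le m$, and zero otherwise. By (2), some centered linear combination $w$ of $e_1,\dots,e_m$ satisfies
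$$\int we_j\,dP_\theta=\frac{\theta_j-\theta_{0j}}{q_j}\quad(j\le m),\qquad\|w\|_2^2\le \frac{CS_m^2\Delta^2}{\varepsilon^4}.$$
Moreover
$$\tau_0:=\sup_x\int Q(x,y)^2dP_\theta(y)\le\kappa\sup_x\sum_{j\le m} q_j^2e_j(x)^2\le \frac{C\varepsilon^4\omega^2}{S_m^2}.$$
Thus $\|w\|_2^2/n\le C\Lambda^2\Delta^2$ and $\|w\|_2^2\tau_0\le C\omega^2\Delta^2$.

The vector $h'=\int w\Phi\,dP_\theta$ agrees with $h$ in the first $m$ coordinates, and
$$|h-h'|^2=\iint w(x)w(y)(R-Q)(x,y)\,dP_\theta(x) dP_\theta(y)\le\tau_0\|w\|_2^2.$$
Now use (7), the inequality $J(h)\le J(h')+|h-h'|$, and Lemma 3.2(a) with $\tau\le4\tau_0$. If $R=Q$ and $\log n\le39/\varepsilon^2$, then $h=h'$ and we use Lemma 3.2(b) instead. ∎

### 3.4 The Mechanism

We need a pilot estimate. Given a release $Y$ from $n'\ge n/3$ records, put $\bar e_j=Y_j/(n'\sqrt{q_j})$ for $j\le k$. Let $\Theta_k$ consist of the points of $\Theta$ that vanish beyond coordinate $k$, and let $\psi(t)=\log\int e^{g_t}d\mu$. Define
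$$\hat\theta(Y)=\arg\min_{t\in\Theta_k}\{\psi(t)-\langle t,\bar e\rangle\},\tag{8}$$
with $\hat\theta=0$ if $k=0$. We claim that
$$\mathbb E_\theta\sum_{j\le m}(\theta_j-\hat\theta_j)^2/b_j^2\le C.\tag{9}$$

The terms with $j>k$ sum to at most 1, so suppose $k\ge1$. For $j\le k$ we have $b_j=r$ and $1/(nq_j)\le8\Lambda/(\sqrt n\,r)\le8$. Hence $\bar e$ has total variance at most $Ck/n\le Cr^2$. Let $\theta^k$ be the truncation of $\theta$ to $k$ coordinates. By (2), $|\mathbb E\bar e-\nabla\psi(\theta^k)|\le\kappa a_{k+1}\le\kappa r$. Strong convexity and the optimality condition for (8) give
$$\kappa^{-1}|\hat\theta-\theta^k|^2\le\langle\nabla\psi(\hat\theta)-\nabla\psi(\theta^k),\hat\theta-\theta^k\rangle\le\langle\bar e-\nabla\psi(\theta^k),\hat\theta-\theta^k\rangle .$$
So $\mathbb E|\hat\theta-\theta^k|^2\le Cr^2$, which proves (9).

The pilot must be independent of the release it is used with. We arrange this with the two-stage splitting that Nussbaum [20] used for asymptotic equivalence.

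1. Split the database into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Apply (5) to each, obtaining $Y^1$ and $Y^2$.
2. Draw $n_2$ records $\tilde D^2$ from $\pi_{\hat\theta(Y^1),Y^2}$.
3. Apply (5) to $\tilde D^2$ with fresh noise, obtaining $Y'$. Draw $n_1$ records $\tilde D^1$ from $\pi_{\hat\theta(Y'),Y^1}$.
4. Output $(\tilde D^1,\tilde D^2)$.

**Theorem 3.4.** *With either covariance, the mechanism is $\varepsilon$-GDP and*
$$\delta(\mathcal M)\le C(\Lambda+\omega).$$
*If $R=Q$ and $\log n\le39/\varepsilon^2$, then $\delta(\mathcal M)\le C\Lambda$.*

*Proof.* Each record enters one release in step 1, and the rest is post-processing. This proves privacy.

Truncating $\theta$ after coordinate $m$ moves both the input law and the output law by at most $\sqrt{\kappa n}\,a_{m+1}\le C\Lambda$. So assume $\theta$ is truncated.

Condition on $Y^1$, apply Propositions 3.1 and 3.3, and average the squared distance using (9). This shows that $(Y^1,\tilde D^2)$ is within $C\Lambda'$ of a pair $(Y^1,D^2)$ in which $D^2\sim P_\theta^{n_2}$ is independent of $Y^1$. If step 3 is applied to the latter pair, then $Y'$ is a release from a true sample and is independent of $Y^1$. Conditioning on $(D^2,Y')$, the same argument shows that the output is within $C\Lambda'$ of $P_\theta^n$. The triangle inequality finishes the proof. ∎

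Under the calibration (1), the condition $\log n\le39/\varepsilon^2$ holds whenever $\beta\le n^{-1/78}$. This includes the usual requirement $\beta\le1/n$.

**Corollary 3.5.** *Let $K$ be a continuous kernel on a compact metric space and let $\mu$ be any Borel probability measure. For every fixed $\alpha,\beta>0$ there are $(\alpha,\beta)$-DP mechanisms with $\delta(\mathcal M_n)\to0$.*

*Proof.* We first show that, for every bounded kernel,
$$\min(1,\Lambda)\le2\omega/\varepsilon.\tag{10}$$
Put $t=\omega/(\varepsilon\sqrt n)$ and $l=\#\{j:a_j>t\}$. If $l=0$, then $\Lambda\le\sqrt n\,t=\omega/\varepsilon$. If $l\ge1$ and $t\ge r$, then $k\ge1$ and $\omega/\varepsilon\ge\sqrt n\,r\ge1$. Otherwise $b_j>t$ for all $j\le l$. Then $S_l\le\omega^2/t$ and $l\le\omega^2/t^2\le n$, and using $l$ in (4) gives (10).

It remains to show that $\omega\to0$. For each $l$,
$$\omega^2\le r^2\sup_x\sum_{j\le l}e_j(x)^2+\sup_x\sum_{j>l}\langle u_j,K_x-\bar K\rangle^2 .$$
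The set $\{K_x-\bar K\}$ is compact in $\mathcal H$, so the last term tends to zero as $l\to\infty$. For fixed $l$ the first term tends to zero, because $r\to0$ as $n\to\infty$. Now apply Theorem 3.4 with (1). ∎

## 4 Lower Bounds

In this section we assume that
$$\sum_{j\le m}e_j(x)^2\le Am\qquad\text{for all }x\text{ and }m,\tag{11}$$
and constants may depend on $A$ as well as $B$. This holds with $A=2$ for continuous translation invariant kernels on a torus or on $\{-1,1\}^p$, with $\mu$ uniform, in any dimension. We require only $(0,\varepsilon)$-DP, which says that adjacent output laws are within $\varepsilon$ in total variation.

Put $N=n\varepsilon^2$. Consider weights $1\ge v_1\ge\dots\ge v_m>0$ with
$$W:=\sum_{j\le m}v_j\le Nv_m,\tag{12}$$
so that $m\le N$. Let $V=\operatorname{diag}(v_j)$, $e=(e_1,\dots,e_m)$ and $T=n^{-1/2}\sum_ie(X_i)$. Let $\tilde T$ be the same statistic of the synthetic sample, and put $U=\tilde T-T$. Summation by parts in (11) gives
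$$\sum_j v_je_j(x)^2\le AW,\qquad|Ve(x)|^2\le A\sum_j v_j^2.\tag{13}$$

The first step bounds from below the noise that any private mechanism must add.

**Lemma 4.1.** *There are $c_1,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ and the mechanism is $(0,\varepsilon)$-DP, then for every $\theta\in\Theta$,*
$$P_\theta\big(|VU|^2\ge c_1W^2/N\big)\ge1/2.$$

The proof is in the appendix. It is a correlation argument in the spirit of fingerprinting [9]. Related trace bounds for other classes of mechanisms appear in [10] and [19]. We now show that this much noise can be detected.

**Theorem 4.2.** *Assume (11) and $n^{-1/2}\le\varepsilon\le\varepsilon_0$. Every $(0,\varepsilon)$-DP mechanism satisfies $\delta(\mathcal M)\ge c\min(1,\Lambda)$.*

*Proof.* **The weights.** Let $s_l=b_1+\dots+b_l$, and let $m$ be the largest index with $s_m\le Nb_m$. Then $1\le m\le N$. Put
$$\bar s=\max(s_m,nr^3),\qquad v_j=b_j(n/\bar s)^{1/3},\qquad L=W^{3/2}/N.$$
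These weights are at most 1 and satisfy (12). We claim that $L\ge c\min(1,\Lambda)$.

If $\bar s>s_m$, then $m<j_0$ by (3). In this case every $v_j$ equals 1 and $m+1>N$, so $L\ge1/2$.

If $\bar s=s_m$, then $L=\sqrt n\,s_m/N$, and maximality of $m$ gives $\sqrt n\,b_{m+1}<\sqrt n\,s_{m+1}/N\le2L$. When $a_{m+1}>r$, this and (3) give $L>1/2$. Otherwise $a_{m+1}=b_{m+1}$, and $S_m\le As_m$ gives $\Lambda\le(A+2)L$. The claim follows.

**The prior.** Let $\theta_j=t_j/\sqrt n$ for $j\le m$, and $\theta_j=0$ otherwise. The $t_j$ are independent, with densities proportional to $\cos^4(\pi t/(2v_j^{3/2}))$ on $|t|<v_j^{3/2}$. Then $\sum\theta_j^2/a_j^2\le s_m/\bar s\le1$, so $\theta\in\Theta$. Let $\rho_j$ be minus the logarithmic derivative of the $j$th density, evaluated at $t_j$. Direct calculation gives
$$\rho_j'=\pi^2/v_j^3+\rho_j^2/4,\qquad\mathbb E\rho_j^2=4\pi^2/(3v_j^3).\tag{14}$$

Put $\xi=T-\mathbb E_\theta T$. Given the database $D$, the log posterior density of $t$ has gradient $\Gamma=\xi-\rho$. We integrate by parts, as in the van Trees inequality [12]. The boundary terms vanish, and
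$$\mathbb E[\Gamma\mid D]=0,\qquad\mathbb E[\Gamma\Gamma^{\mathsf T}\mid D]=\mathbb E[\operatorname{Cov}_\theta(e)+\operatorname{diag}(\rho_j')\mid D].$$
In the same way,
$$\mathbb E[\rho_j'\mid D]=\mathbb E[\rho_j^2-\rho_j\xi_j\mid D]\ge\tfrac12\mathbb E[\rho_j^2-\xi_j^2\mid D].$$
Together with (14), this yields $\mathbb E[\rho_j'\mid D]\le2\pi^2/v_j^3+\mathbb E[\xi_j^2\mid D]/2$. Since $1/v_m\le N/W$, we obtain
$$V\,\mathbb E[\Gamma\Gamma^{\mathsf T}\mid D]\,V\preceq C(N/W+\Xi)I,\qquad\Xi=\mathbb E\big[\max_jv_j^2\xi_j^2\mid D\big].\tag{15}$$

**The statistic.** Define
$$\ell(t,z)=|V(z-\mathbb E_\theta T-\rho)|^2-|V\rho|^2-\mathbb E_\theta|V\xi|^2 .$$
On the real and the synthetic data it takes the values
$$\ell(t,T)=|V\xi|^2-\mathbb E_\theta|V\xi|^2-2\langle V^2\rho,\xi\rangle,$$
$$\ell(t,\tilde T)=\ell(t,T)+|VU|^2+2\langle VU,V\Gamma\rangle.\tag{16}$$
Let $\zeta=V(e(X_1)-\mathbb E_\theta e)$. By (13) and $m\le n$, we have $|\zeta|^4/n\le C\sum v_j^4\le CW$. Expanding the sums of independent vectors and using (2),
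$$\operatorname{Var}_\theta|V\xi|^2\le2\kappa^2\sum_j v_j^4+\mathbb E_\theta|\zeta|^4/n\le CW,$$
$$\sum_jv_j^4\,\mathbb E_\theta\xi_j^4\le3\kappa^2\sum_j v_j^4+\mathbb E_\theta|\zeta|^4/n\le CW.$$
Also $\mathbb E\langle V^2\rho,\xi\rangle^2\le\kappa\sum v_j^4\,\mathbb E\rho_j^2\le CW$. Therefore
$$\mathbb E\ell(t,T)=0,\qquad\mathbb E\ell(t,T)^2\le CW,\qquad\mathbb E\Xi^2\le CW.\tag{17}$$

**The test.** Take $\nu\ge40$ independent copies of $(t,D,\mathcal M(D))$. Summing (16) over the copies gives, in the same order of terms,
$$\tilde\Sigma=\Sigma+\mathcal E+\mathcal C.$$
Put $y=c_1\nu W^2/(4N)$. By Lemma 4.1 and Hoeffding's inequality, $P(\mathcal E<y)\le e^{-\nu/8}<0.1$. By (17),
$$P(|\Sigma|\ge y/4)\le C/(\nu L^2).$$
The mechanism sees $t$ only through $D$. So, given all the real and synthetic databases, (15) shows that $\mathcal C$ has mean zero and variance at most $C\mathcal E(N/W+\max\Xi)$, where the maximum is over the copies. By (17), $\mathbb E\max\Xi\le C\sqrt{\nu W}$. Chebyshev's inequality gives
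$$P(\mathcal E\ge y,\ \mathcal C<-\mathcal E/2)\le\frac{C(N/W+\sqrt{\nu W})}{y}\le\frac C{\nu L^2}+\frac C{\sqrt\nu L}.$$

Choose $\nu=\lceil C'/\min(1,L)^2\rceil$, with $C'\ge40$ so large that the last two probabilities are at most $0.1$. Then $P(\Sigma>y/4)\le0.1$, while $P(\tilde\Sigma>y/4)\ge0.7$. The variables $\Sigma$ and $\tilde\Sigma$ are the same function of the copies of $(t,D)$ and of $(t,\mathcal M(D))$ respectively. These two collections are within Hellinger distance $\sqrt\nu\,\delta(\mathcal M)$. Hence $\delta(\mathcal M)\ge0.6/\sqrt\nu\ge c\min(1,\Lambda)$. ∎

**Corollary 4.3.** *Assume (11).*

(a) *If $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $\log n\le39/\varepsilon^2$, then*
$$\inf_{\mathcal M\ \varepsilon\text{-GDP}}\delta(\mathcal M)\asymp\min\Big(1,\ \min_{0\le m\le n}\Big\{\frac1{\varepsilon^2\sqrt n}\sum_{j\le m}\min(a_j,r)+\sqrt n\,a_{m+1}\Big\}\Big),$$
*with constants depending only on $A$ and $B$.*

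(b) *For a fixed kernel and any sequence $\varepsilon_n\in[n^{-1/2},1]$, lossless $\varepsilon_n$-GDP mechanisms exist if and only if $\Lambda\to0$. In that case the mechanism of Section 3.4 is lossless with either covariance.*

*Proof.* We have $s_m\le S_m\le As_m$, so (a) follows from Theorems 3.4 and 4.2. For (b), note that $\omega^2\le A\sum_j\min(a_j,r)^2\to0$. Sufficiency then follows from Theorem 3.4. Necessity follows from Theorem 4.2 along the indices with $\varepsilon_n\le\varepsilon_0$, and from (10) along the others. ∎

**Remark 4.4.** An $(\alpha,\beta)$-DP mechanism is $(0,\alpha+\beta)$-DP, and dividing $\varepsilon$ by $t\ge1$ multiplies $\Lambda$ by at most $t^2$. So for $\beta\le\alpha$, within the ranges of the two theorems, our bounds for $(\alpha,\beta)$-DP agree up to a factor $C\log(2/\beta)$.

## 5 Examples

Write $\delta^*$ for the infimum in Corollary 4.3(a), with $\varepsilon$ in the range stated there.

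### 5.1 Functional Data

Let $\mathcal X$ be a compact subset of $L^2[0,1]$, such as the curves bounded by 1 with Lipschitz constant at most 1. Let $\mu$ be any known law on $\mathcal X$, and let $K(x,y)=\exp(-\|x-y\|_2^2)$. Corollary 3.5 gives $n$ private synthetic curves that are asymptotically indistinguishable from $n$ real ones. No condition on the small ball probabilities of $\mu$ is needed.

### 5.2 Gaussian and Sobolev Kernels

On the $d$-dimensional torus, the periodic Gaussian kernel has $k\asymp(\log n)^{d/2}$, $r\asymp\sqrt{k/n}$ and $\sum_jb_j\asymp kr$. Thus
$$\delta^*\asymp\min\{1,(\log n)^{3d/4}/(n\varepsilon^2)\}.$$
The Sobolev kernel of order $s>d/2$ has $a_j\asymp j^{-s/d}$ and $r\asymp n^{-s/(2s+d)}$. Then $\delta^*$ has the order of the minimum of 1 and
$$\begin{cases}\sqrt n\,(n\varepsilon^2)^{-s/d}&d/2<s<d,\\ \sqrt n\,\log n/(n\varepsilon^2)&s=d,\\ n^{3d/(4s+2d)}/(n\varepsilon^2)&s>d.\end{cases}$$
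In these two examples the constants depend on the kernel.

The usual rate of estimation for Sobolev densities survives as long as $n\varepsilon^2\gtrsim n^{d/(2s+d)}$ [16]. Preserving all analyses at once thus takes a polynomially larger privacy budget.

### 5.3 Binary Records in High Dimension

Let $\mu$ be uniform on $\{-1,1\}^p$, $p\ge2$, and let $K(x,y)=(x^{\mathsf T}y/p)^2$. The model consists of Ising distributions whose interaction coefficients have Euclidean norm at most $\sqrt2/p$. There are $\binom p2$ nonzero $a_j$, each equal to $\sqrt2/p$. For $n\ge p^4$,
$$\delta^*\asymp\min\{1,p^3/(n\varepsilon^2)\},\qquad\omega\asymp p^2/\sqrt n,$$
with absolute constants. The algorithm below takes time polynomial in $n$ and $p$, although the contingency table has $2^p$ cells.

## 6 Algorithms

We now take $R=-\log(1-Q)$. With this choice (6) is a product of one-record weights and the interaction
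$$\prod_{i<l}\big(1-Q(x_i,x_l)\big).$$
The kernel $1-Q$ has only one positive direction, and this forces rapid mixing. Kondratiev, Kuna and Ohlerich [15] proved a spectral gap for birth and death dynamics with potentials $R$ for which $1-e^{-R}$ is positive definite. The same condition on the signature underlies the theory of log-concave and Lorentzian polynomials [1, 5]. We prove the version we need directly, by the local-to-global method of Garland [11]. Our contribution here is to choose the privacy noise so that the condition holds.

**Lemma 6.1.** *Let $(Q_{ij})$ be a positive semidefinite $M\times M$ matrix with $|Q_{ij}|\le1/8$, and let $\lambda_1,\dots,\lambda_M>0$. On $\{1,\dots,M\}^n$ let*
$$\pi(i_1,\dots,i_n)\propto\prod_l\lambda_{i_l}\prod_{l<l'}(1-Q_{i_li_{l'}}).$$
*Start the random scan Gibbs sampler with all coordinates equal to one index maximizing $\lambda$. After $t$ steps, its $\chi^2$ divergence from $\pi$ is at most $M^ne^{n^2}e^{-2t/n}$.*

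*Proof.* Let $E_l$ be conditional expectation under $\pi$ given all coordinates except the $l$th, and let $\mathcal L=\sum_l(I-E_l)$. Let $f$ be symmetric in its arguments. We show that
$$\langle(I-E_1)f,(I-E_2)f\rangle_\pi\ge0.$$

Condition on $i_3,\dots,i_n$ and subtract the conditional mean of $f$. The law of $(i_1,i_2)$ has the form $\lambda'_i\lambda'_j(1-Q_{ij})$. So the bilinear form $(g,g')\mapsto\mathbb Eg(i_1)g'(i_2)$ has at most one positive eigenvalue. It is positive on the constants, and every function of mean zero is orthogonal to the constants for this form. Hence $\mathbb Eg(i_1)g(i_2)\le0$ whenever $g$ has mean zero.

By symmetry, $\mathbb E[f\mid i_1]=g(i_1)$ and $\mathbb E[f\mid i_2]=g(i_2)$ for a single such $g$. Expanding both sides verifies
$$\mathbb E\big(f-g(i_1)\big)\big(f-g(i_2)\big)=\mathbb E\big(f-g(i_1)-g(i_2)\big)^2-\mathbb Eg(i_1)g(i_2)\ge0.$$

The same holds for every pair of coordinates, so $\|\mathcal Lf\|^2\ge\langle f,\mathcal Lf\rangle$. The operator $\mathcal L$ preserves symmetric functions and vanishes only on constants. On symmetric functions of mean zero, the transition operator $I-\mathcal L/n$ therefore has spectrum in $[0,1-1/n]$. The initial density is symmetric, and the initial state has probability at least $M^{-n}(7/9)^{n^2/2}$. The bound follows. ∎

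We count operations on real numbers. Elementary functions, uniform and normal draws, draws from $\mu$, and evaluations of an $e_j$ each cost one unit. So does projection onto the ellipsoid $\Theta_k$, which amounts to solving a monotone scalar equation. The numbers $m$, $k$, $a_j$ and $q_j$ do not depend on the data and are taken as given.

**Theorem 6.2.** *For every $\eta\in(0,1)$ there is an $\varepsilon$-GDP mechanism that uses at most $Cn^6\eta^{-12}$ operations in expectation and satisfies*
$$\delta(\mathcal M)\le C(\Lambda+\omega+\eta).$$
*In particular, the lossless mechanisms in Corollaries 3.5 and 4.3(b) can be taken to run in polynomial time.*

*Proof.* We implement the pilot and the resampling steps of Section 3.4.

**The pilot.** Suppose $k\ge1$, and write $e=(e_1,\dots,e_k)$. Start from $t_0=0$, put $\gamma=1/(\kappa n)$, and iterate
$$t_{l+1}=\operatorname{Proj}_{\Theta_k}\big(t_l-\gamma(e(X'_l)-\bar e)\big),\qquad X'_l\sim P_{t_l}.$$
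Each $X'_l$ is obtained by rejection from $\mu$, with at most $\kappa$ trials on average. By (2), the map $t\mapsto t-\gamma\nabla\psi(t)$ contracts distances by the factor $1-\gamma/\kappa$. The minimizer $\hat\theta$ is a fixed point of the noiseless iteration. Therefore
$$\mathbb E|t_{l+1}-\hat\theta|^2\le(1-\gamma/\kappa)\,\mathbb E|t_l-\hat\theta|^2+\gamma^2\kappa k.$$
After $\lceil\kappa^2n\log n\rceil$ steps the mean squared error is at most $(B^2+\kappa k)/n\le Cr^2$. So (9) holds for the last iterate.

**The resampling.** To produce $n'\le n$ records from $(\theta_0,Y)$, draw a fresh pool $z_1,\dots,z_M$ from $\mu$, with $M=\lceil n^2\eta^{-4}\rceil$. Replace $\mu$ in (6) by the empirical measure of the pool. The resulting law has the form in Lemma 6.1, with
$$\lambda_i=\exp\{g_{\theta_0}(z_i)+Y(z_i)-R(z_i,z_i)/2\}.$$
Run the Gibbs sampler for $\lceil n(n^2+n\log M+\log(1/\eta))\rceil$ steps. Its Hellinger error is then at most $\eta$.

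This procedure also depends on $(\theta_0,Y)$ only through $g_{\theta_0}+Y(\cdot)$. As in Proposition 3.1, replacing $\theta_0$ by the true $\theta$ changes its output law by at most $H(Y,Y-h)$. It remains to bound the effect of the pool when $\theta_0=\theta$.

Let $f=dP_\theta/d\mu$ and $\hat P=\sum_if(z_i)\delta_{z_i}/\sum_if(z_i)$. The target of the sampler is the posterior for the prior $\hat P^{n'}$. If $Y$ had been generated from $\hat P^{n'}$, an exact draw would have law $\mathbb E\hat P^{n'}$. Keeping only tuples of distinct pool indices and applying Jensen's inequality to the normalizing constant,
$$\mathbb E\hat P^{n'}\ge\Big(\frac{M-n'}{M+\kappa n'}\Big)^{n'}P_\theta^{n'}.$$
So these two laws are within $Cn^2/M$ in total variation.

In fact $Y$ is generated from $P_\theta^{n'}$. Replace the records one at a time. The total variation between the two laws of $Y$ is then at most $n$ times that between the laws of $\Phi(X)+Z$ for $X\sim\hat P$ and for $X\sim P_\theta$. With $L$ as in the proof of Lemma 3.2, the densities of the latter with respect to the law of $Z$ differ by
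$$\frac1{\sum_if(z_i)}\sum_if(z_i)\Big\{L(\Phi(z_i))-\int L(\Phi(x))\,dP_\theta(x)\Big\}.$$
As elements of $L^2$ of the law of $Z$, the summands are independent, centered and bounded in norm by $C$. Also $\sum_i f(z_i)\ge M/\kappa$. Hence the expected distance is at most $C/\sqrt M$.

Altogether the pool costs at most $Cn/\sqrt M+Cn^2/M\le C\eta^2$ in total variation, and so at most $C\eta$ in Hellinger distance. The proof of Theorem 3.4 now applies with this extra term.

**Privacy and cost.** The algorithm is a post-processing of $(Y^1,Y^2)$, so its privacy does not depend on convergence. From each release it needs only $k$ coordinates and the function values at $M$ points. These form a Gaussian vector with explicit mean and covariance, as in the batch release of [13]. Drawing that vector takes $O(M^3)$ operations, which dominates the other costs. For the last assertion of the theorem, take $\eta=1/n$. ∎

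## 7 Conclusion

For log densities in the RKHS ball of any continuous kernel on a compact metric space, Gaussian process noise loses asymptotically none of the statistical information in the sample. A full synthetic database can be recovered from the noisy functions in polynomial time. Under (11), no other mechanism is lossless at a stronger level of Gaussian differential privacy.

Several questions remain. We do not know whether the term $\omega$ can be removed in polynomial time, or whether the lower bound has an analogue without (11). The exponent in Theorem 6.2 is too large for practice, and we have not tried to reduce it. We have also not determined the exact dependence on $\beta$, or treated $\beta=0$.

## 8 Appendix

**Proof of Lemma 3.2(b).** We first approximate a Gaussian derivative by a finite difference. Fix $d\in\ell^2$ with $0<|d|\le\varepsilon$. Let $s=1/|d|\ge1$ and let $p$ be the $N(0,s^2)$ density. Define
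$$\lambda(t)=\sum_{j\ge0}p'(t-j)\quad(t\le0),\qquad\lambda(t)=-\sum_{j\ge1}p'(t+j)\quad(t>0).$$
Telescoping gives
$$-p'(t)=\lambda(t-1)-\lambda(t)+\varrho(t),\qquad\varrho(t)=-1_{(0,1]}(t)\sum_{j\in\mathbb Z}p'(t+j).$$
We have
$$|\lambda(t)|\le p(t)\sum_{j\ge0}\frac{|t|+j}{s^2}e^{-j^2/(2s^2)}\le Cp(t)(1+|t|/s).$$
By Poisson summation, $|\varrho|\le\sum_{l\ne0}2\pi|l|e^{-2\pi^2s^2l^2}$. Since $4\pi^2>39$,
$$\int\varrho^2/p\le Cse^{-4\pi^2s^2}\le Ce^{-39/\varepsilon^2}.$$

The variable $t=\langle d,Z\rangle/|d|^2$ has density $p$ and is independent of $Z-td$. Also $\langle d,Z\rangle=-p'(t)/p(t)$. Put $A_d=\lambda(t)/p(t)$ and $B_d=\varrho(t)/p(t)$. Then for bounded $f$,
$$\mathbb E[\langle d,Z\rangle f(Z)]=\mathbb E[A_d\{f(Z+d)-f(Z)\}]+\mathbb E[B_df(Z)],\tag{18}$$
with $\|A_d\|_4\le C$ and $\|B_d\|_2^2\le Ce^{-39/\varepsilon^2}$. For $d=0$ set $A_d=B_d=0$.

Now let $F$ be bounded with $\mathbb EF(Y)^2\le1$. Put
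$$f(z)=\mathbb EF\Big(z+\sum_{i\ge2}\Phi(X_i)\Big),\qquad f_{x,x'}(z)=f(z+\Phi(x))-f(z+\Phi(x')).$$
Given $Z$, the centered projections of $F(Y)$ onto the individual $X_i$ are orthogonal. Hence
$$\iint\mathbb Ef_{x,x'}(Z)^2\,dP(x)dP(x')=2\,\mathbb E\operatorname{Var}\big(f(Z+\Phi(X_1))\mid Z\big)\le2/n.\tag{19}$$

Fix $x,x'$ and let $d=\Phi(x)-\Phi(x')$. Apply (18) to $f(\cdot+\Phi(X_1))$ conditionally on $X_1$. With $a=\Phi(X_1)-\Phi(x')$, this gives
$$\mathbb E[\langle d,Z\rangle F(Y)]=\mathbb E[A_d\,f_{x,x'}(Z+a)]+\mathbb E[B_dF(Y)].$$
For fixed $a$, the Cauchy–Schwarz inequality and the Cameron–Martin formula give
$$\big(\mathbb E[A_df_{x,x'}(Z+a)]\big)^2\le\mathbb E\big[A_d^2/L(-a)\big]\;\mathbb E\big[L(-a)f_{x,x'}(Z+a)^2\big]\le C\,\mathbb Ef_{x,x'}(Z)^2,$$
because $|a|\le1$. Therefore
$$\big(\mathbb E[\langle\Phi(x)-\Phi(x'),Z\rangle F(Y)]\big)^2\le C\,\mathbb Ef_{x,x'}(Z)^2+Ce^{-39/\varepsilon^2}.$$
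Since $h=\iint w(x)\{\Phi(x)-\Phi(x')\}\,dP(x)dP(x')$, the Cauchy–Schwarz inequality and (19) yield
$$\big(\mathbb E[\langle h,Z\rangle F(Y)]\big)^2\le C\|w\|_2^2\,(n^{-1}+e^{-39/\varepsilon^2}).$$
The supremum of the left side over $F$ is $J(h)^2$. ∎

**Proof of Lemma 4.1.** Let $\gamma\in(0,1/2]$ be a constant to be chosen, and suppose $\varepsilon\le\varepsilon_0:=\gamma/(2A)$. Put
$$u=W/\sqrt N,\qquad\sigma=\gamma u/\sqrt n,\qquad\chi(z)=\Big(1-\frac{|Vz|}{\sqrt\gamma\,u}\Big)_+,$$
and let $\varphi$ be truncation to $[-2,2]$. Take an independent sample $X'_1,\dots,X'_n$ from $P_\theta$, and set
$$\Delta_i=\frac{e(X_i)-e(X_i')}{\sqrt n},\qquad y_i=\frac{\langle VU,\Delta_i\rangle}\sigma,\qquad z_i=\frac{\langle V\Delta_i,\Delta_i\rangle}{2\sigma}.$$
By (13) and (2),
$$|V\Delta_i|\le2\sqrt A\,\varepsilon u,\qquad0\le z_i\le\frac{2A\varepsilon}\gamma\le1,\qquad\mathbb E[z_i\mid D,U]\ge\frac\varepsilon{2\kappa\gamma}.\tag{20}$$

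The midpoint $T-\Delta_i/2$ is unchanged when $X_i$ and $X_i'$ are exchanged. So for fixed $\tilde T$, the exchange leaves $U+\Delta_i/2$ unchanged and reverses the sign of
$$\Psi_i=\chi(U+\Delta_i/2)\,\varphi(y_i+z_i).$$
The exchange moves the conditional law of $\tilde T$ by at most $\varepsilon$ in total variation, and $|\Psi_i|\le2$. Hence $\mathbb E\Psi_i\le2\varepsilon$. By (20) and the Lipschitz property of $\chi$,
$$\mathbb E[\chi(U)\varphi(y_i+z_i)]\le C\varepsilon/\sqrt\gamma.\tag{21}$$

We use the contraction principle [17, Theorem 4.12]: if $g$ is 1-Lipschitz with $g(0)=0$ and the $s_i$ are independent random signs, then
$$\mathbb E\sup_t\Big|\sum_i s_ig(t_i)\Big|\le2\,\mathbb E\sup_t\Big|\sum_i s_it_i\Big|$$
over any bounded set of vectors $t$. The $\Delta_i$ are independent and symmetric, $\varphi$ is odd, and $\mathbb E|\sum_i\Delta_i|^2\le2\kappa m$. Thus
$$\mathbb E\Big|\chi(U)\frac1n\sum_i\varphi(y_i)\Big|\le\mathbb E\sup_{|a|\le\sqrt\gamma u}\Big|\frac1n\sum_i\varphi\Big(\frac{\langle a,\Delta_i\rangle}\sigma\Big)\Big|\le C\sqrt{\frac m{\gamma n}}\le\frac{C\varepsilon}{\sqrt\gamma}.\tag{22}$$
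Let $E$ be the event $|VU|\le\gamma^2u$. Symmetrization and contraction also give
$$\mathbb E\Big[1_E\frac1n\sum_i|y_i|\Big]\le\gamma\sqrt n\;\mathbb E\sup_{|a|\le1}\frac1n\sum_i|\langle a,\Delta_i\rangle|\le C\gamma\big(1+\sqrt{m/n}\big)\le C\gamma.\tag{23}$$

The difference $\varphi(y_i+z_i)-\varphi(y_i)$ is nonnegative, and it equals $z_i$ when $|y_i|\le1$. It is therefore at least $z_i-(2A\varepsilon/\gamma)|y_i|$. On $E$ we have $\chi(U)\ge1/2$. Combining (20)–(23),
$$\frac{C\varepsilon}{\sqrt\gamma}\ge\frac1n\sum_i\mathbb E\big[\chi(U)\{\varphi(y_i+z_i)-\varphi(y_i)\}\big]\ge\frac\varepsilon\gamma\Big(\frac{P(E)}{4\kappa}-C\gamma\Big).$$
So $P(E)\le C\sqrt\gamma$. Choose $\gamma$ so that this is at most $1/2$, and take $c_1=\gamma^4$. ∎

The properties of the Hellinger distance used throughout may be found in [18].
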